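\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\lmax}{\lambda_{\max}}

\title{Randomized Krylov-Schur can fail on positive definite matrices\\ with an arbitrarily accurate sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct symmetric positive definite matrices on which the Krylov-Schur eigensolver succeeds and its randomized version (rKS) fails. The method retains $k$ Ritz values, applies $p\ge2$ shifts per restart, and runs in exact arithmetic from a Gaussian vector, with one Gaussian or sparse sign sketch and no intermediate locking. Fix $k$, $p$ and $\delta>0$. For every sufficiently large sketching size $d$, there are matrices of condition number $O(d)$ on which rKS, asked for the eigenvalues of smallest modulus, converges to the wrong ones with probability at least $1-\delta$. On other matrices rKS never converges, also when the largest eigenvalues are sought, with a probability bounded below independently of $d$. In both cases the sketch has distortion $O(d^{-1/2})$ on the span of all iterates. Conversely, when the lower end of the spectrum is fixed and the condition number is $\kappa$, a distortion below a constant times $\kappa^{-1/2}$ excludes wrong limits in runs without breakdowns or ties. The first example is therefore optimal up to a constant.
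\end{abstract}

\section{Introduction}

We consider the computation of $k$ extreme eigenvalues of a large symmetric positive definite matrix $A\in\R^{n\times n}$ from Krylov subspaces
\[
\K_m(A,v)=\operatorname{span}\{v,Av,\dots,A^{m-1}v\},\qquad m=k+p.
\]
The standard tools are the Implicitly Restarted Arnoldi method \cite{Sor92} and the equivalent Krylov-Schur method (KS) \cite{Ste02}. Both retain $k$ Ritz values at each restart and use the other $p$ as shifts. For symmetric matrices, Sorensen \cite{Sor92} proved convergence to the wanted eigenvalues under mild nondegeneracy assumptions. For nonnormal matrices a shift can annihilate a wanted eigenvector \cite{Emb09}, and the Ritz values can behave arbitrarily \cite{DTM12}.

De Damas and Grigori randomized both methods \cite{DG24,DG25}. Their randomized Krylov-Schur method (rKS) evaluates all inner products after applying a sketch $\Om\in\R^{d\times n}$. Assuming that $\Om$ embeds the Krylov subspaces with distortion $\eps$, they show that residual estimates and deflation are reliable up to factors $1+O(\eps)$. In their experiments, with $d=2m$, rKS finds the same eigenvalues of smallest or largest modulus as KS and needs no more restarts. They ask whether randomization reduces the number of restarts.

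Later work has examined what is lost by sketching. Grigori, Kressner, Shao and Simunec \cite{GKSS26} discuss delays and spikes in the convergence and remove them with an additional least-squares solve. Zhou and Tisseur \cite{ZT26} analyze a single Rayleigh-Ritz step and show that preserving the quadratic accuracy of a Ritz value can require a large sketch. Liu and Liu \cite{LL26} prove local convergence of sketched subspace iteration, and show that a fixed sketch cannot embed all the subspaces that an eigensolver might visit. To our knowledge, it has remained open whether sketching can change the \emph{limit} of a restarted Krylov eigensolver on a symmetric matrix when the embedding assumption holds throughout.

We show that it can. In the following summary the sketch is drawn once, the starting vector is Gaussian, and $n$ is sufficiently large. Constants may depend on $k$, $p$ and $\delta$, but not on $d$ or $n$.
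\begin{itemize}
\item For $p\ge2$ and all large $d$, there is a matrix of condition number $O(d)$ whose smallest distinct eigenvalues are $1,\dots,k+1$, on which rKS with the smallest modulus rule converges to $2,\dots,k+1$ with probability at least $1-\delta$. Without the bound on the condition number, probability $1/2-\delta$ is attained for every $p\ge1$ and every $d\ge m+1$. This covers the parameters and the sketch used in \cite{DG25} (Theorem~\ref{th:wrong}).
\item For $p\ge2$ and all large $d$, there is a matrix of condition number at most $3$, with relative gaps at least of order $1/d$, on which rKS fails to converge with probability at least $c>0$. This holds for either end of the spectrum, and all Ritz values stay real and positive (Theorem~\ref{th:cycle}).
\item For a fixed lower end of the spectrum, a distortion below a constant times $\kappa(A)^{-1/2}$ excludes wrong limits in runs without breakdowns or ties (Theorem~\ref{th:converse}). This matches the first example.
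\end{itemize}
KS converges to the wanted eigenvalues on all these examples. Hence no positive distortion level, and no sketching size depending only on $k$ and $p$, lets rKS inherit the convergence of KS on symmetric matrices. The reduction in restarts observed in \cite{DG25} cannot hold for all such matrices either.

The examples have $k+1$ clustered eigenvalues and $p$ outliers at a distance of order $d$. The sketch has errors of order $d^{-1/2}$, and sketch-orthogonalization leaves components of the same order along the outliers. The product of these three quantities is of order one. As $d\to\infty$, the restarts therefore follow a limit map that still depends on the sketch.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:map} derives the limit map. Sections~\ref{sec:wrong} and~\ref{sec:cycle} contain the two examples. Section~\ref{sec:converse} proves the converse and the statement about KS.

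\subsection{Preliminaries}\label{sec:prelim}

The symbol $\norm{\cdot}$ denotes the Euclidean or spectral norm, and quotients of vectors are taken entrywise. The matrix $\Om$ is an \emph{$\eps$-embedding} for a subspace if $(1-\eps)\norm{x}^2\le\norm{\Om x}^2\le(1+\eps)\norm{x}^2$ on it. A basis $U$ is \emph{sketch-orthonormal} if $\Om U$ has orthonormal columns.

We recall rKS in its polynomial form; see \cite[Algorithm~1 and Section~3.2]{DG25}. A cycle starts from a vector $v_t$ and builds a sketch-orthonormal basis $U_m$ of $\K_m(A,v_t)$. The \emph{Ritz values} are the eigenvalues of the Rayleigh quotient $(\Om U_m)^T\Om AU_m$. Its characteristic polynomial $\pi$ is the monic polynomial of degree $m$ satisfying
\begin{equation}\label{eq:galerkin}
\Om\pi(A)v_t\perp\Om\K_m(A,v_t).
\end{equation}
A selection rule retains $k$ Ritz values: those of smallest modulus (SM), of largest modulus (LM), or of smallest real part (SR). Write $\pi=\phi\psi$ with monic factors, where $\phi$ has the retained roots and $\psi$ has the $p$ shifts. Reordering and truncating the Schur form gives
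\begin{equation}\label{eq:ks}
AU=UT+ub^T,\qquad \operatorname{span}U=\X_{t+1}:=\K_k(A,v_{t+1}),\qquad v_{t+1}=\psi(A)v_t,
\end{equation}
with $(U\;u)$ sketch-orthonormal. The choice $\Om=I$ is KS.

Convergence is declared when $|b^Ty|/|\theta|$ is small for all eigenpairs $(\theta,y)$ of $T$ with $\norm y=1$. Columns of $U$ may be deflated when the corresponding entries of $b$ are small \cite[Section~4]{DG25}. We study the infinite run in exact arithmetic, without intermediate locking. The run is \emph{regular} if it has no breakdowns or ties: in every cycle, $\dim\Om\K_{m+1}(A,v_t)=m+1$ and the rule strictly separates the retained values from the shifts.

\begin{definition}[Random model]\label{def:model}
A \emph{family} is a sequence of diagonal matrices $A\in\R^{n\times n}$ with $m+1$ fixed distinct eigenvalues $\lambda_0<\dots<\lambda_m$, in which the fraction of diagonal entries equal to $\lambda_i$ tends to some $\nu_i>0$ as $n\to\infty$. The starting vector $v_0$ is standard Gaussian. The columns of $\Om$ are independent of $v_0$ and are independent copies of a fixed random vector with mean zero and covariance $I_d/d$.
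\end{definition}

Up to an irrelevant scaling, this includes Gaussian and sparse sign sketches. A Krylov subspace sees only one direction in each eigenspace, so eigenvalues are always counted without multiplicity.

\section{The restart map on $m+1$ eigenvectors}\label{sec:map}

For the matrices of Definition~\ref{def:model}, every search space is a hyperplane in one fixed space of dimension $m+1$. This section describes a cycle through the normal vector of that hyperplane, and then lets the sketch become exact while the outliers move away. Considering cycles in pairs is a classical idea from the analysis of gradient methods \cite{Aka59,For68}.

\subsection{One cycle in terms of the normal vector}

Let $P_i$ be the spectral projector of $\lambda_i$, let $q_i=\pm P_iv_0/\norm{P_iv_0}$ and $Q=(q_0,\dots,q_m)$. All iterates lie in $\operatorname{span}Q$, and we identify them with their coordinates in this basis. Assume that $\Om Q$ has full column rank, and set
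\[
H=\big((\Om Q)^T\Om Q\big)^{-1},\qquad \chi(\theta)=\prod_{i=0}^m(\theta-\lambda_i).
\]
To a vector $v$ with nonzero coordinates we associate $z\in\R^{m+1}$ by
\[
z_i=\frac1{\chi'(\lambda_i)\,q_i^Tv}.
\]
Like $v$, it matters only up to scaling.

\begin{lemma}\label{lem:onecycle}
The cycle that starts from $v$ satisfies
\begin{equation}\label{eq:secular}
\frac{\pi(\theta)}{\chi(\theta)}=\frac1{z^THz}\sum_{i=0}^m\frac{z_i(Hz)_i}{\theta-\lambda_i}.
\end{equation}
Whenever the denominators are nonzero, the vector $z'$ associated with $\psi(A)v$ is
\begin{equation}\label{eq:step}
z_i'=\frac{z_i}{\psi(\lambda_i)}=\frac{(z^THz)\,\phi(\lambda_i)}{\chi'(\lambda_i)\,(Hz)_i}.
\end{equation}
\end{lemma}

\begin{proof}
If $\deg r\le m$, then $z^Tr(A)v=\sum_ir(\lambda_i)/\chi'(\lambda_i)$ is the coefficient of $\theta^m$ in $r$. Thus $z\perp\K_m(A,v)$ and $z^T\pi(A)v=1$. By \eqref{eq:galerkin}, $H^{-1}\pi(A)v$ is a multiple of $z$, so $\pi(A)v=Hz/(z^THz)$. Multiplying entry $i$ by $z_i$ gives $\pi(\lambda_i)/\chi'(\lambda_i)=z_i(Hz)_i/(z^THz)$. Both formulas follow.
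\end{proof}

We extend the map $z\mapsto z'$ to vectors with some zero entries. Define $\pi$ by \eqref{eq:secular}, and use the first expression in \eqref{eq:step} for $i\le k$ and the second for $i>k$. Call $z$ \emph{admissible} if the rule strictly separates $k$ roots of $\pi$ and these denominators are nonzero. Admissibility is an open condition, under which $z'$ is analytic in $(H,z)$. If an admissible $z$ has no zero entry, then $\psi(\lambda_i)\ne0$ for all $i$, and $z'$ has no zero entry either. An admissible orbit that starts without zero entries therefore describes a regular run.

With either expression, $z_i'(Hz)_i=(z^THz)\phi(\lambda_i)/\chi'(\lambda_i)$. These numbers sum to zero because $\deg\phi<m$. Three successive vectors thus satisfy
\begin{equation}\label{eq:orth}
z^THz'=0=(z'')^THz'.
\end{equation}

\subsection{Random sketches and random starting vectors}

Let $Z\in\R^{d\times(m+1)}$ have independent $N(0,1/d)$ entries, where $d\ge m+1$, and let $H_d=(Z^TZ)^{-1}$. This matrix has a density. By the central limit theorem, $\sqrt d\,(H_d-I)$ converges in law as $d\to\infty$ to a Gaussian symmetric matrix $\Gamma_\infty$ with an everywhere positive density. The multiplicities allow us to prescribe the initial normal vector.

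\begin{lemma}\label{lem:random}
Let $z^0$ have no zero entry, and choose $\nu_i$ proportional to $(\chi'(\lambda_i)z_i^0)^{-2}$. With suitable fixed signs of the $q_i$ and a suitable scaling of $z$, the initial pair $(H,z)$ converges in law to $(H_d,z^0)$ as $n\to\infty$. In particular, for every open set $\mathcal O$,
\[
\liminf_{n\to\infty}\mathbb P\big((H,z)\in\mathcal O\big)\ge\mathbb P\big((H_d,z^0)\in\mathcal O\big).
\]
\end{lemma}

\begin{proof}
We have $\norm{P_iv_0}^2/n\to\nu_i$ in probability, which gives the limit of $z$. The vectors $\Om P_iv_0$ are independent, and each is a sum of independent identically distributed centered vectors of covariance $I_d/d$. Hence $\Om Q$ converges in law to $Z$. The last claim is the portmanteau theorem.
\end{proof}

\subsection{Two cycles in the limit of an accurate sketch}

Fix $\lambda_0<\dots<\lambda_k$ and $0<\ell_1<\dots<\ell_p$. For a small $h>0$, which will be $d^{-1/2}$, set
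\begin{equation}\label{eq:scaling}
\lambda_{k+j}=\ell_j/h^2,\qquad H=I+h\Gamma,\qquad z=(x,hw),
\end{equation}
where $x\in\R^{k+1}$ is a unit vector and $w\in\R^p$. If $h\norm\Gamma\le1/2$, then $\Om$ is a $2h\norm\Gamma$-embedding for $\operatorname{span}Q$. Let $g\in\R^{p\times(k+1)}$ be the lower left block of $\Gamma$, and define
\[
\chi_0(\theta)=\prod_{i=0}^k(\theta-\lambda_i),\qquad \chi_1(\zeta)=\prod_{j=1}^p(\zeta-\ell_j),\qquad
\omega_j=-\frac{\chi_1(0)}{\ell_j\chi_1'(\ell_j)}=\prod_{i\ne j}\frac{\ell_i}{\ell_i-\ell_j}.
\]
The $\omega_j$ are the values at zero of the Lagrange basis for the nodes $\ell_j$. They sum to one and do not change when all $\ell_j$ are scaled by a common factor. Finally, set
\begin{gather*}
a=w+gx,\qquad \beta=\omega/a,\qquad D=D(a)=\sum_{j=1}^p\beta_j^2/\ell_j,\\
\pi_1(\theta)=\chi_0(\theta)\sum_{i=0}^k\frac{x_i^2}{\theta-\lambda_i},\qquad
\pi_2(\theta)=\chi_0(\theta)\Big(1-\frac1D\sum_{i=0}^k\frac{x_i(x-g^T\beta)_i}{\theta-\lambda_i}\Big).
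\end{gather*}
The polynomials $\pi_1$ and $\pi_2$ are monic of degrees $k$ and $k+1$.

\begin{lemma}[Limit map]\label{lem:limit}
Use the rule SM or SR. Consider a point $(\Gamma,x,w)$ at which $a$ has no zero entry and the rule strictly separates a single unwanted root $\mu\notin\{\lambda_0,\dots,\lambda_k\}$ of $\pi_2$. Near this point and for small $h>0$, the vectors $z$ and $z'$ are admissible and $z''$ is a multiple of $(x^+,hw^+)$ with $\norm{x^+}=1$. The pair $(x^+,w^+)$ extends analytically in $(h,\Gamma,x,w)$ to $h=0$, where
\begin{equation}\label{eq:limit}
x^+=\frac{\hat x}{\norm{\hat x}},\qquad w^+=\frac{Da}{\norm{\hat x}},\qquad \hat x_i=\frac{x_i}{\mu-\lambda_i}.
\end{equation}
The retained polynomials of the two cycles tend to $\pi_1$ and $\pi_2/(\theta-\mu)$, and one shift of the second cycle tends to $\mu$. All other shifts are real, of order $h^{-2}$, and lie in $(0,2\lambda_m)$.
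\end{lemma}

\begin{proof}
Below, $O(h^r)$ stands for $h^r$ times a function analytic in $(h,\Gamma,x,w)$. The rescaled polynomials that appear have analytic coefficients, and so do their monic factors belonging to separated groups of bounded roots. We multiply \eqref{eq:step} by $\chi_1(0)h^{-2p}$. We have $\chi'(\lambda_{k+j})=\chi_0(\ell_j/h^2)\,h^{2-2p}\chi_1'(\ell_j)$. When the roots of $\phi$ are bounded, the step therefore becomes
\begin{equation}\label{eq:scaledstep}
z_i'=\frac{\chi_1(0)\,z_i}{h^{2p}\psi(\lambda_i)}\quad(i\le k),\qquad
z'_{k+j}=-\omega_j\frac{z^THz}{(Hz)_{k+j}}\big(1+O(h^2)\big).
\end{equation}

\emph{First cycle.} Here $Hz=(x+O(h),\,ha+O(h^2))$ and $z^THz=1+O(h)$. By \eqref{eq:secular},
\[
h^{2p}\pi(\theta)=\chi_1(0)\pi_1(\theta)+O(h),\qquad h^{2m}\pi(\zeta/h^2)=\zeta^k\chi_1(\zeta)+O(h).
\]
There are $k$ bounded roots, which are retained, and $p$ real roots $(\ell_j+O(h))/h^2$. Thus $\phi=\pi_1+O(h)$ and $h^{2p}\psi=\chi_1(0)+O(h)$. Now \eqref{eq:scaledstep} gives
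\begin{equation}\label{eq:middle}
z'=\Big(x+O(h),\,-\frac{\beta+O(h)}h\Big),\qquad Hz'=\Big(x-g^T\beta+O(h),\,-\frac{\beta+O(h)}h\Big).
\end{equation}

\emph{Second cycle.} We have $(z')^THz'=(\norm\beta^2+O(h))/h^2$, and \eqref{eq:secular} yields
\begin{align*}
h^{2p-2}\pi(\theta)&=-\chi_1(0)D\norm\beta^{-2}\pi_2(\theta)+O(h),\\
h^{2m}\pi(\zeta/h^2)&=\norm\beta^{-2}\zeta^{k+1}\chi_1(\zeta)\sum_j\frac{\beta_j^2}{\zeta-\ell_j}+O(h).
\end{align*}
The last sum has a simple zero in each interval $(\ell_j,\ell_{j+1})$. The shifts are the corresponding $p-1$ large real roots and the root near $\mu$. Hence
\[
\phi=\pi_2/(\theta-\mu)+O(h),\qquad h^{2p-2}\psi(\theta)=\chi_1(0)D\norm\beta^{-2}(\mu-\theta)+O(h).
\]
Applying \eqref{eq:scaledstep} to $z'$ gives $Dh^2\norm\beta^{-2}z''=(\hat x+O(h),\,hDa+O(h^2))$.
\end{proof}

\section{Convergence to unwanted eigenvalues}\label{sec:wrong}

This section shows that rKS can converge, and pass every residual test, while missing the smallest eigenvalue. We take $\lambda_i=i+1$ for $0\le i\le k$ and use the rule SM. We say that a run \emph{misses the eigenvalue $1$} if it is regular, the retained Ritz values of every cycle are within $1/4$ of $2,\dots,k+1$ and converge to these numbers, and $b\to0$ in \eqref{eq:ks}. Such a run eventually satisfies the stopping and deflation criteria for any positive tolerance.

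\begin{theorem}\label{th:wrong}
Let $k\ge1$ and $0<\delta<1/2$, and consider the model of Definition~\ref{def:model}.
\begin{enumerate}
\item[(a)] Let $p\ge2$. There are $C$ and $d_0$, depending only on $k,p,\delta$, such that every $d\ge d_0$ admits a family with smallest eigenvalues $1,\dots,k+1$, with $\lambda_m\le Cd$ and $\nu_0\ge1/C$, and with the following property. For all large $n$, with probability at least $1-\delta$, the sketch is a $Cd^{-1/2}$-embedding for the span of all iterates and rKS misses the eigenvalue $1$.
\item[(b)] For every $p\ge1$ and every $d\ge m+1$, there is a family with smallest eigenvalues $1,\dots,k+1$ on which, for all large $n$, rKS misses the eigenvalue $1$ with probability at least $1/2-\delta$.
\end{enumerate}
\end{theorem}

In part (a), the missed eigenspace carries a share of $\norm{v_0}^2$ that is bounded below independently of $d$ and $n$. The failure is caused by a negative Ritz value that appears in every second cycle. Used as a shift, it damps the eigenvalue $1$ more than the eigenvalues $2,\dots,k+1$. We first give a criterion for such a pattern to last forever.

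\subsection{Persistence of a wrong limit}

Call a pair $(H,z)$ \emph{trapped} if its whole orbit is admissible, the retained roots are always within $1/4$ of $2,\dots,k+1$, and along the orbit
\begin{equation}\label{eq:trapped}
z_i/z_j\to0\qquad\text{for all } i\in\{1,\dots,k\},\ j\notin\{1,\dots,k\}.
\end{equation}
If a trapped $z$ has no zero entry, then its run misses the eigenvalue $1$. Indeed, for $1\le i\le k$, the space $\X_t$ contains $\prod_{1\le r\le k,\,r\ne i}(A-\lambda_rI)v_t$, whose direction tends to that of $q_i$ by \eqref{eq:trapped}. So $\X_t$ tends to the invariant subspace $\operatorname{span}\{q_1,\dots,q_k\}$. The sketch defines a fixed inner product on $\operatorname{span}Q$, so the eigenvalues of $T$ and the norm of $b$ depend continuously on $\X_t$. They converge to $2,\dots,k+1$ and to zero.

The fixed points used below have a neutral direction, along which a perturbed orbit might drift. Identity \eqref{eq:orth} will rule this out through the next lemma.

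\begin{lemma}\label{lem:persist}
Let a map $(\xi,w)\mapsto(M(\xi,w)\xi,\,f(\xi,w))$ and a vector field $c(w)$ depend on a parameter in a metric space. Assume that $M$, $c$, $f$ and the derivative of $f$ are jointly continuous in the parameter and the variables on an open domain, and that
\begin{equation}\label{eq:constraint}
c(w)^T\big(f(0,w)-w\big)=0.
\end{equation}
Suppose that, for one parameter value, the orbit of $(0,w_0)$ converges to a point $(0,w_*)$ of the domain at which
\[
\norm M<1,\qquad c\ne0,\qquad \norm{(\partial_wf)y}<\norm y\quad\text{for all nonzero } y\perp c.
\]
Then every orbit with sufficiently close parameter and starting point exists for all times, stays as close as desired to this reference orbit, and satisfies $\xi_t\to0$.
\end{lemma}

\begin{proof}
Finitely many steps depend continuously on the data, so it suffices to treat orbits that start near the fixed point $(0,w_*)$. There are $q<1$, a small ball around this point, and a neighborhood of the parameter on which $\norm M\le q$ and
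\[
\norm{\partial_wf(0,\tilde w)y}\le q\norm y\qquad\text{whenever } y\perp c(w),
\]
for all $(0,w)$ and $(0,\tilde w)$ in the ball. Put $\Delta_t=f(0,w_t)-w_t$, which is orthogonal to $c(w_t)$. While the orbit is in the ball, $\norm{\xi_t}\le q^t\norm{\xi_0}$ and
\[
w_{t+1}-w_t=\Delta_t+O(\norm{\xi_t}),\qquad \Delta_{t+1}=f(0,w_{t+1})-f(0,w_t)+O(\norm{\xi_t}).
\]
Integrating the derivative from $w_t$ to $w_{t+1}$ gives $\norm{\Delta_{t+1}}\le q\norm{\Delta_t}+O(\norm{\xi_t})$. The total length of the path $(w_t)$ is thus $O(\norm{\Delta_0}+\norm{\xi_0})$. This tends to zero as the data approach the fixed point, so the orbit never leaves the ball.
\end{proof}

We apply the lemma to pairs of cycles, normalizing $z=(1,\xi,hw)$ with $\xi\in\R^k$. By \eqref{eq:step}, $M$ is diagonal, with
\begin{equation}\label{eq:multiplier}
M_{ii}=\prod_\mu\frac{\lambda_0-\mu}{\lambda_i-\mu},
\end{equation}
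where the product runs over the $2p$ shifts. If $\xi=0$, the normalized vectors $z$ and $z''$ differ only in their last $p$ entries. Therefore \eqref{eq:orth} gives \eqref{eq:constraint} with $c_j=h(Hz')_{k+j}$.

\subsection{Large sketches}

\begin{proof}[Proof of Theorem~\ref{th:wrong}(a)]
We use \eqref{eq:scaling} and write $g_j=\Gamma_{k+j,0}$. For $x=(1,0,\dots,0)$ we have $a_j=w_j+g_j$. The roots of $\pi_1$ are $2,\dots,k+1$, and $\pi_2$ has the additional root
\[
\mu=1+\frac sD,\qquad s=1-\sum_j\frac{\omega_j}{\alpha_j},\qquad \alpha_j=\frac{a_j}{g_j}.
\]
If this root is discarded, then \eqref{eq:limit} reads $w^+=sa$ in our normalization, that is,
\begin{equation}\label{eq:alpha}
\alpha_j^+=1+s\alpha_j.
\end{equation}
This recurrence does not involve the sketch. We will start it so that $s<0$ whatever the signs of the $g_j$.

\emph{Choice of the data.} Choose $N\ge1$ so that the compact set
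\[
\mathcal G=\{\Gamma:\ \norm\Gamma\le N,\ |g_j|\ge1/N\text{ for all } j\}
\]
contains $\Gamma_\infty$ with probability greater than $1-\delta$. The weight $\omega_2$ is negative and tends to zero with $\ell_1$. We can thus choose the $\ell_j$ with $\omega_2=-\rho$ and $0<\rho\le1/(72N^2)$. Start from $w_0=3Ne_2$.

\emph{The reference orbit.} Let $\Gamma\in\mathcal G$. Under \eqref{eq:alpha}, the $\alpha_j$ with $j\ne2$ keep a common value $\alpha$. With $\Delta=\alpha_2-\alpha$, the recurrence becomes
\[
\alpha^+=1+s\alpha=\alpha-\frac{\rho\Delta}{\alpha+\Delta},\qquad \Delta^+=s\Delta.
\]
Initially $\alpha=1$ and $3\le|\Delta|\le3N^2$. Hence $|\alpha_2|\ge2$, and $s=-\rho(1-1/\alpha_2)$ lies in $[-3\rho/2,-\rho/2]$. After one step, $\alpha\in[1-3\rho/2,1-\rho/2]$ and $|\Delta|\le1/16$. We claim that after $t\ge1$ steps
\[
1-2\rho\le\alpha\le1-\rho/4,\qquad |\Delta|\le2^{-t-3}.
\]
If this holds up to step $t$, then $\alpha+\Delta\ge1/2$ at these steps. The total change of $\alpha$ from step $1$ to step $t+1$ is at most $2\rho\sum_{r\ge1}2^{-r-3}=\rho/4$, which gives the first bound at step $t+1$. Then $s=(\alpha^+-1)/\alpha\in[-4\rho,-\rho/4]$, which gives the second.

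All $\alpha_j$ therefore converge to one value $\alpha_*\in[1-2\rho,1-\rho/4]$. Along the whole orbit, $s\le-\rho/4$ and $|a_j|\ge1/(2N)$, so $D\le4N^2\sum_j\omega_j^2/\ell_j$. Scale all $\ell_j$ by a common factor so that this bound is at most $\rho/(4k+12)$. Then $\mu\le-(k+2)$ at every step and at the limit. So $\mu$ is indeed discarded, and Lemma~\ref{lem:limit} applies on the closure of the orbit.

\emph{Persistence.} At the limit point and for $h=0$, we have $M_{ii}=(1-\mu)/(i+1-\mu)\in(0,1)$, and $c=-\beta$ by \eqref{eq:middle}. The gradient of $s$ with respect to $w$ is $\beta/\alpha_*$ there. The derivative of $w\mapsto sa$ is thus $sI+a\beta^T/\alpha_*$. On $c^\perp$ it is multiplication by $s$, and $|s|<1$. Lemma~\ref{lem:persist} applies with the parameter $(h,\Gamma)$, $h\ge0$.

The limit $w_*=sa$ has no zero entry. By \eqref{eq:middle}, for fixed small $h>0$, the entries of $z$ and $z'$ with indices outside $\{1,\dots,k\}$ eventually stay away from zero. The other entries tend to zero with $\xi$. Hence every $(h,\Gamma,\xi,w)$ with $h>0$ that is close to $(0,\Gamma_0,0,w_0)$, for some $\Gamma_0\in\mathcal G$, gives a trapped pair.

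\emph{The probability.} By compactness there are $h_0>0$, a bounded open set $\mathcal G'\supset\mathcal G$, and an open neighborhood $V$ of $(0,w_0)$ such that the pair is trapped whenever $0<h<h_0$, $\Gamma\in\mathcal G'$ and $(\xi,w)\in V$. Fix $(\xi^0,w^0)\in V$ without zero entries. Take $h=d^{-1/2}$ and $z^0=(1,\xi^0,hw^0)$. For large $d$, the matrix $\sqrt d\,(H_d-I)$ lies in $\mathcal G'$ with probability greater than $1-\delta$. Lemma~\ref{lem:random} now gives the stated probability, and boundedness of $\mathcal G'$ gives the embedding property.

Finally, $\lambda_m=\ell_pd$. The number $|\chi'(\lambda_i)z_i^0|$ is of exact order $h^{-2p}$ for $i\le k$, and of the larger order $h^{1-2m}$ for $i>k$. Thus $\nu_0$ is bounded below independently of $d$.
\end{proof}

\subsection{Sketches of any size}

\begin{proof}[Proof of Theorem~\ref{th:wrong}(b)]
Now $d$ is fixed. Take $\ell_j=j$ and $\lambda_{k+j}=1+L\ell_j$ with $L$ large, and write $z=(1,\xi,w)$. If the entries $1,\dots,k$ of $z$ vanish, the roots of $\pi$ are $2,\dots,k+1$ and $p$ numbers $1+L\zeta$. By \eqref{eq:secular}, the $\zeta$ are the roots of
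\begin{equation}\label{eq:zeta}
\zeta\chi_1(\zeta)\Big(\frac{z_0(Hz)_0}\zeta+\sum_j\frac{z_{k+j}(Hz)_{k+j}}{\zeta-\ell_j}\Big),
\end{equation}
which does not depend on $L$. Assume for the moment that these $p$ numbers are the shifts. Then \eqref{eq:step} gives, up to scaling,
\[
z_0'=1/(Hz)_0,\qquad z'_{k+j}=-\omega_j/(Hz)_{k+j}.
\]
Put $c_j(w)=(Hz')_{k+j}$. By \eqref{eq:orth}, $(Hz')_0=-c(w)^Tw$. Two cycles therefore act by the map
\[
f(w)=\big(c(w)^Tw\big)\,\omega/c(w),
\]
which is also independent of $L$.

At $w=0$, the quantities $H_{k+j,0}$, $c_j$ and $E=\sum_jz'_{k+j}c_j/\ell_j$ are rational functions of $H$. None vanishes identically: if all entries of $H-I$ equal $h$, then $hc_j\to-\omega_j$ and $h^2E\to\sum_j\omega_j^2/\ell_j$ as $h\to0$. They are thus nonzero almost surely for $H=H_d$. For one of the two signs, the number
\[
\gamma=\pm c_1(0)/(H_{00}E)
\]
is positive with probability at least $1/2$. Fix this sign and such an $H$, and start from $w_0=\pm\rho e_1$ with $\rho>0$ small.

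Near zero, $f(w)=Jw+O(\norm w^2)$ with $J=(\omega/c(0))\,c(0)^T$, and $J^2=J$ because $\sum_j\omega_j=1$. So the iterates satisfy $w_1=Jw_0+O(\rho^2)$ and $w_2-w_1=O(\rho^2)$. Each increment $w_{t+1}-w_t$ is orthogonal to $c(w_t)$. As long as the orbit is $O(\rho)$, the next increment is therefore smaller by a factor $O(\rho)$. It follows that $w_t$ converges to some $w_*$, and that $c(w_t)^Tw_t=c(0)^Tw_0+O(\rho^2)$ uniformly in $t$. At $w_*$, the derivative of $f$ has norm $O(\rho)$ on $c^\perp$, and $w_*=f(w_*)$ has no zero entry.

In the first cycle of each pair, the roots of \eqref{eq:zeta} are $\ell_j+O(\rho)$. In the second cycle, zero is a simple root when $w=0$, because $E\ne0$. Along the orbit this root is
\[
-\frac{c(w_t)^Tw_t}{H_{00}E}+O(\rho^2)=-\gamma\rho+O(\rho^2),
\]
and the other roots stay away from zero. For small $\rho$, the real number $S=\sum1/\zeta$, summed over the $2p$ roots at $w_*$, is thus negative.

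Fix such a $\rho$ and let $L$ be large. All the numbers $1+L\zeta$ along the orbit then have modulus greater than $k+2$, so they are indeed the shifts. By \eqref{eq:multiplier}, at $w_*$ we have
\[
M_{ii}=\prod_\zeta\Big(1-\frac i{L\zeta}\Big)^{-1}=1+\frac{iS}L+O(L^{-2})\in(0,1),\qquad 1\le i\le k.
\]
By Lemma~\ref{lem:persist} with parameter $H$, the pair $(H,(1,0,w_0))$ lies in the interior of the set of trapped pairs.

With probability at least $1/2$, this holds for all small $\rho$ and, given $\rho$, for all large $L$. Two applications of Fatou's lemma give deterministic $\rho$ and $L$ for which it holds with probability greater than $1/2-\delta$. A third application allows us to replace $(1,0,w_0)$ by a nearby deterministic $z^0$ without zero entries. Lemma~\ref{lem:random} completes the proof.
\end{proof}

\section{A stable periodic orbit}\label{sec:cycle}

The previous example relies on a negative Ritz value of large modulus. One might hope to avoid failure by ordering the Ritz values by real part, or by seeking the largest eigenvalues. The next example shows that neither is enough.

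\begin{theorem}\label{th:cycle}
Let $k\ge1$ and $p\ge2$, and choose the rule LM, SM or SR. There are $c>0$, $C$ and $d_0$, depending only on $k$ and $p$, with the following property. For every $d\ge d_0$ there is a positive definite family with condition number at most $3$, whose distinct eigenvalues are at least $\norm A/(Cd)$ apart. In the model of Definition~\ref{def:model}, for all large $n$, the following hold together with probability at least $c$:
\begin{itemize}
\item the sketch is a $Cd^{-1/2}$-embedding for the span of all iterates;
\item the run is regular, and all its Ritz values are real and positive;
\item in every cycle, some retained Ritz pair has $|b^Ty|/|\theta|\ge1/(Cd)$.
\end{itemize}
\end{theorem}

The proof rests on an attracting orbit of the limit map. We describe the state by $(x,a)$, so that \eqref{eq:limit} reads
\begin{equation}\label{eq:limita}
x^+=\hat x/\norm{\hat x},\qquad a^+=gx^++Da/\norm{\hat x},\qquad\text{where}\quad \hat x^T(x-g^T\beta)=D.
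\end{equation}
The last equation says that $\pi_2(\mu)=0$.

\begin{lemma}\label{lem:orbit}
Let $p\ge2$ and $\lambda_i=1-2(k-i)$ for $0\le i\le k$, and use the rule SR. For suitable $\ell_j$ and $g$, the limit map has an orbit of period two that satisfies the hypotheses of Lemma~\ref{lem:limit} and whose multipliers lie in the open unit disk. At both of its points, each of $\pi_1$ and $\pi_2$ has simple real roots, and each has a retained root at distance at least $1/14$ from all $\lambda_i$.
\end{lemma}

\begin{proof}
\emph{The orbit.} The weight $\omega_1$ can take any value greater than one. Choose the $\ell_j$ with $\omega_1=10/7$ and scale them so that $\omega_1^2/\ell_1=2/5$. Set
\[
x=\tfrac1{\sqrt{28}}(0,\dots,0,1,\sqrt{27}),\qquad x'=\tfrac1{\sqrt{28}}(0,\dots,0,1,-\sqrt{27}),\qquad r=\big(-\tfrac45,-\tfrac12,\dots,-\tfrac12\big).
\]
Since $\sum_{j\ge2}\omega_j=-3/7$, we have
\[
\sigma:=x^Tx'=\sum_j\omega_jr_j=\sum_j\omega_j/r_j=-\frac{13}{14}.
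\]
Let $a=(1,R,\dots,R)$ and $a_j'=r_ja_j$, with $R$ large. Then $D=D(a)\to2/5$ and $D'=D(a')\to5/8$ as $R\to\infty$. Choose $g$ so that
\[
gx=a-D'a',\qquad gx'=a'-Da.
\]
With $\beta=\omega/a$, it follows that
\begin{equation}\label{eq:two}
(x')^T(x-g^T\beta)=D,\qquad x^T(x-g^T\beta)=\sigma D'.
\end{equation}
The last two cluster eigenvalues are $-1$ and $1$, so $\mu=0$ gives $\hat x=x'$. By the first identity, $0$ is a root of $\pi_2$. By the second, which determines the sum of the roots, the remaining ones are $\lambda_0,\dots,\lambda_{k-2}$ and $\sigma D'/D$. They are all negative. Hence $\mu=0$ is discarded, and \eqref{eq:limita} maps $(x,a)$ to $(x',a')$.

Exchanging primed and unprimed quantities replaces $r_j$ by $1/r_j$ and shows that $(x',a')$ is mapped back to $(x,a)$. The extra retained roots $\sigma D'/D$ and $\sigma D/D'$ tend to $-325/224$ and $-104/175$. At both points, the roots of $\pi_1$ are $\lambda_0,\dots,\lambda_{k-2}$ and $\sigma$. This proves the claims about the roots for large $R$.

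\emph{The linearization.} The set where $x_0=\dots=x_{k-2}=0$ is invariant. Over one period, these coordinates have multipliers $\lambda_i^{-2}\le1/9$. Within the set, write a tangent vector at $(x,a)$ as
\[
\dot x=\tau(\sigma x-x'),\qquad \dot a_j=\alpha_ja_j,
\]
and use the analogous coordinates at $(x',a')$. The variation of $\hat x$ is $\tau(\sigma x'-x)-\dot\mu x$, and that of $\norm{\hat x}$ is $-\sigma\dot\mu$. Hence $\tau^+=\tau+\dot\mu$. Differentiating the other two equations of \eqref{eq:limita} and using \eqref{eq:two}, we obtain
\begin{align*}
\dot D&=\sigma D\tau-\sigma D'\tau^++(\sigma^2-1)\tau+\sum_j\omega_j(r_j-D)\alpha_j,\\
r_j\alpha_j^+&=\big(\sigma(r_j-D)-1+D'r_j\big)\tau^++D\alpha_j+\dot D+\sigma D\dot\mu.
\end{align*}
Here $\dot D=-2\sum_j\beta_j^2\alpha_j/\ell_j$. All coefficients converge as $R\to\infty$, so it suffices to check stability in that limit, where $\dot D=-2D\alpha_1$. In the variables $\gamma_j=\alpha_j+\sigma\tau$, the equations become
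\begin{align*}
\sigma D'\tau^+&=-\tau+2D\gamma_1+\sum_j\omega_j(r_j-D)\gamma_j,\\
\gamma_j^+&=(2\sigma+D'-1/r_j)\,\tau^++(D/r_j)(\gamma_j-2\gamma_1).
\end{align*}
For the return step, exchange $D$ with $D'$ and $r_j$ with $1/r_j$. The differences $\gamma_j-\gamma_2$, $j\ge3$, are multiplied by $DD'=1/4$ over one period. When they vanish, the two steps are
\[
\begin{aligned}
\tau^+&=\tfrac{112}{65}\big(\tau+\tfrac{32}{35}\gamma_1-\tfrac{27}{70}\gamma_2\big),\\
\gamma_1^+&=\tfrac1{56}\tau^++\tfrac12\gamma_1,\\
\gamma_2^+&=\tfrac{43}{56}\tau^++\tfrac85\gamma_1-\tfrac45\gamma_2,
\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}
\tau^+&=\tfrac{35}{13}\big(\tau+\tfrac{10}7\gamma_1-\tfrac98\gamma_2\big),\\
\gamma_1^+&=-\tfrac{23}{35}\tau^++\tfrac12\gamma_1,\\
\gamma_2^+&=-\tfrac{67}{70}\tau^++\tfrac58\gamma_1-\tfrac5{16}\gamma_2.
\end{aligned}
\]
Their composition is a rational matrix which, rounded to four decimals, is
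\[
\begin{pmatrix}
0.7500&-2.2374&2.1338\\
-0.4775&1.7343&-1.4081\\
-1.1121&1.5935&-1.6403
\end{pmatrix}.
\]
Its characteristic polynomial is $\zeta^3-t_1\zeta^2+t_2\zeta-t_3$, with $0.84<t_1<0.85$, $0.77<t_2<0.78$ and $t_3=49/169$. By the Enestr\"om-Kakeya theorem, applied after replacing $\zeta$ by $-\zeta$, every root has modulus at most $\max(t_1,t_2/t_1,t_3/t_2)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
Let $A_0$ have the eigenvalues given by Lemma~\ref{lem:orbit} and \eqref{eq:scaling}, and use SR. Fix a symmetric $\Gamma_*$ with lower left block $g$. In local coordinates and a suitable norm, the square of the limit map sends every sufficiently small closed ball around the periodic point into its interior. Fix such a ball. By Lemma~\ref{lem:limit}, four true cycles map it into itself for all small $h>0$ and all $\Gamma$ in a bounded open neighborhood $\mathcal G$ of $\Gamma_*$.

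If the ball, $\mathcal G$ and $h$ are small enough, all Ritz values of these orbits are real and lie in $(-2\lambda_m,2\lambda_m)$. Moreover, each cycle retains a value at distance at least $1/20$ from the spectrum.

Choose a starting point in the interior of the ball for which $z^0$ has no zero entry, and let $h=d^{-1/2}$. Set $c=\frac12\mathbb P(\Gamma_\infty\in\mathcal G)>0$. By Lemma~\ref{lem:random}, for large $d$ and then large $n$, the run starts in the ball with $\Gamma\in\mathcal G$ with probability at least $c$.

Now take $A=2\lambda_mI-A_0$ for LM and $A=2\lambda_mI+A_0$ for SM or SR, where $\lambda_m=\ell_pd$. The Krylov subspaces are unchanged, the Ritz values become positive, and the same Ritz vectors are retained. For large $d$, the condition number is at most $3$, the gaps are at least $2$, and $\norm A\le3\ell_pd$.

Let $\theta$ be the retained value at distance at least $1/20$ from the spectrum, with Ritz vector $Uy$. The distortion is $\eps=O(d^{-1/2})$, so for large $d$
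\[
|b^Ty|=\frac{\norm{\Om(A-\theta I)Uy}}{\norm{\Om Uy}}\ge\frac1{20}\sqrt{\frac{1-\eps}{1+\eps}}\ge\frac1{40}.
\]
Since $|\theta|\le4\ell_pd$, the theorem follows.
\end{proof}

\begin{remark}
The multiplicities serve only to realize the examples in the random model. Taking $n=m+1$ and $\Om=H^{-1/2}$ in the proofs of Theorems~\ref{th:wrong}(a) and~\ref{th:cycle} gives matrices with simple eigenvalues and embeddings of the whole space with arbitrarily small distortion. The same failures then occur on an open set of starting vectors.
\end{remark}

\section{A matching bound on the distortion}\label{sec:converse}

In Theorem~\ref{th:wrong}(a), the distortion is $O(\kappa(A)^{-1/2})$. We now show that a wrong limit needs a distortion of this order. The number of distinct eigenvalues is arbitrary here.

\begin{theorem}\label{th:converse}
Let $A$ be symmetric positive definite, and let $\lambda_0<\lambda_1<\dots<\lmax$ be the eigenvalues along which $v_0$ has a nonzero component. Consider a regular SM run in which $\Om$ is an $\eps$-embedding for every $\K_{m+1}(A,v_t)$, with
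\[
\eps\le\frac{\lambda_k-\lambda_{k-1}}{5\sqrt{\lambda_k\lmax}}.
\]
If $\X_t$ converges to an invariant subspace, then this subspace belongs to $\lambda_0,\dots,\lambda_{k-1}$.
\end{theorem}

The proof starts from the known fact that sketching changes the Rayleigh quotient by a rank-one term controlled by the residual \cite{NT24,ZT26}. It also uses a theorem of Kahan \cite{Kah75}: if $B_0$ is Hermitian and $E$ is arbitrary, the eigenvalues of $B_0$ and $B_0+E$ can be paired so that the vector of differences has norm at most $\sqrt2\norm E_{\mathrm F}$.

\begin{proof}
Restrict $A$ to the cyclic subspace of $v_0$, where its eigenvalues are simple, with eigenvectors $q_i$. Put $e=\eps\sqrt{\lmax}/(1-\eps)$. Since $\eps<1/5$, we have $4e<(\lambda_k-\lambda_{k-1})/\sqrt{\lambda_k}$. The function $(\lambda-\lambda_{k-1})/\sqrt\lambda$ is increasing, so
\begin{equation}\label{eq:margin}
\lambda-4e\sqrt\lambda>\lambda_{k-1}\qquad\text{for all }\lambda\ge\lambda_k.
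\end{equation}

Let $Y$ be an orthonormal basis of a possibly complex subspace of $\K_m(A,v_t)$ that is invariant under the sketched Rayleigh quotient. Then $AY-YB$ has rank at most one and is sketch-orthogonal to $Y$, for a matrix $B$ whose eigenvalues are Ritz values. Put $B_0=Y^*AY$ and $R=AY-YB_0$. The matrix $R=(I-YY^*)(AY-YB)$ has rank at most one, and $\norm R^2\le\norm{Y^*A^2Y}\le\lmax\norm{B_0}$.

If $P$ is the sketch-orthogonal projector onto $\operatorname{span}Y$, then $Y(B-B_0)=PR$. A vector $r$ in the range of $R$ is orthogonal to $Y$, so the embedding property gives
\[
(1-\eps)\norm{Pr}^2\le\norm{\Om Pr}^2=(\Om Pr)^*\Om r\le\eps\norm{Pr}\norm r.
\]
Consequently,
\begin{equation}\label{eq:pert}
\norm{B-B_0}_{\mathrm F}\le e\norm{B_0}^{1/2}.
\end{equation}

First let $Y$ belong to the $k$ retained values and one shift $\mu$. By the Courant-Fischer theorem, $\norm{B_0}\ge\lambda_k$. The spectral radius of $B$ is $|\mu|$. Kahan's theorem, \eqref{eq:pert} and \eqref{eq:margin} give
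\[
|\mu|\ge\norm{B_0}-\sqrt2\,e\norm{B_0}^{1/2}>\lambda_{k-1}.
\]
No shift equals a wanted eigenvalue, so $q_i^Tv_t\ne0$ for all $t$ and all $i<k$.

Suppose now that the limit of $\X_t$ is spanned by the $q_r$ with $r\in W$, where $W\ne\{0,\dots,k-1\}$. Let $j=\max W\ge k$ and choose $i<k$ outside $W$. For $\operatorname{span}Y=\X_{t+1}$ we have $R\to0$, so the retained Ritz values tend to the $\lambda_r$ with $r\in W$. Every shift therefore satisfies $|\mu|\ge\lambda_j-o(1)$.

Apply \eqref{eq:pert} to the Ritz vector of $\mu$, so that $B_0$ is a positive number. If $B_0\ge\lambda_j$, then $\operatorname{Re}\mu\ge B_0-e\sqrt{B_0}\ge\lambda_j-e\sqrt{\lambda_j}$. Otherwise,
\[
\operatorname{Re}\mu\ge|\mu|-2|\mu-B_0|\ge\lambda_j-2e\sqrt{\lambda_j}-o(1).
\]
By \eqref{eq:margin}, all shifts eventually satisfy $\operatorname{Re}\mu>(\lambda_i+\lambda_j)/2$. From then on $|\psi(\lambda_j)|\le|\psi(\lambda_i)|$, so $|q_j^Tv_t|/|q_i^Tv_t|$ is bounded.

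On the other hand, $\X_t$ contains the nonzero vector $\prod_{r\in W\setminus\{j\}}(A-\lambda_rI)v_t$. It is orthogonal to $q_r$ for $r\in W\setminus\{j\}$, so its direction must tend to that of $q_j$. This forces the same ratio to tend to infinity, a contradiction.
\end{proof}

For the matrices of Theorem~\ref{th:wrong}(a), with condition number $\kappa$, the hypothesis reads $\eps\le1/(5\sqrt{(k+1)\kappa})$. A Gaussian sketch with $O(k\kappa(m+\log\frac1\delta))$ rows achieves this on $\operatorname{span}Q$ with probability $1-\delta$ \cite{Woo14}. For fixed $k,p,\delta$, the sketching size needed to exclude wrong limits of regular runs on these matrices is therefore of exact order $\kappa$.

It remains to verify that the deterministic method solves our examples.

\begin{corollary}\label{cor:ks}
Let $A$ be positive definite with $m+1$ distinct eigenvalues, and let $v_0$ have a component in each eigenspace. Then KS converges to the $k$ wanted eigenvalues under each of the rules SM, SR and LM.
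\end{corollary}

\begin{proof}
This is essentially Sorensen's theorem, and we include the short argument. For $H=I$ the weights in \eqref{eq:secular} are positive. The Ritz values strictly interlace the eigenvalues, so the run is regular. Replacing $A$ by $2\norm AI-A$ if necessary, we may assume that the rule is SM.

Since $\X_t\subset\K_m(A,v_t)$, each retained Ritz value is nonincreasing and converges. Suppose that a limit point $\X$ of $(\X_t)$ is not invariant. For some small $s>0$, the compression of $A$ to $(I-sA)\X$ then has strictly smaller trace than its compression to $\X$. Since $(I-sA)\X_t\subset\K_m(A,v_t)$, the sum of the retained values would drop by a fixed amount infinitely often, which is impossible.

All limit points are thus invariant and have the same eigenvalues. They coincide, because the eigenvalues are simple on $\operatorname{span}Q$. Theorem~\ref{th:converse} with $\eps=0$ identifies the limit.
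\end{proof}

\section{Conclusion}

The embedding property makes the residual estimates of \cite{DG25} reliable, but it does not determine which invariant subspace rKS computes, or whether it computes one. With at least two shifts and an arbitrarily accurate sketch, the method can miss the smallest eigenvalue of a positive definite matrix with probability close to one. It can also cycle forever with a probability that does not decrease to zero as the sketch grows. For a fixed lower end of the spectrum, wrong limits become possible at a distortion of exact order $\kappa(A)^{-1/2}$. The correction of \cite{GKSS26} reproduces the Ritz values of KS, so on these examples it changes the outcome as well as the convergence history.

Our examples have $m+1$ distinct eigenvalues, and we have not estimated the constants or the size of $n$ required. They do not say how often such failures occur in applications. Rounding errors, intermediate locking and sketches redrawn at each restart are outside our analysis. We also leave open whether the probability in Theorem~\ref{th:cycle} can be brought close to one, and whether a condition like that of Theorem~\ref{th:converse} implies convergence.

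\end{document}
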